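# Complexity analysis for the likelihood of noisy Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy Hawkes process is the unlabelled union of a Hawkes process and an independent Poisson process. Its likelihood is a sum over the $2^n$ labellings of the $n$ observed events and is regarded as intractable. We ask whether it really is. For exponential interaction functions in fixed dimension $d$, we compute it exactly in $O(n^{d+2})$ operations. On data from any stable model, quasi-linear time suffices for a negligible relative error. In dimension one, the resulting estimator is consistent for all four parameters, although the spectrum does not identify them. For arbitrary interaction functions and dimension, the answer depends on the ratio $\zeta$ between the noise intensity and the rate of childless immigrants. If $\zeta<\mathrm e^2$, the Gibbs sampler on labels mixes in $O(n^2)$ steps on every data set, and the likelihood can be approximated in polynomial time. The constant $\mathrm e^2$ is the exact threshold for uniform summability of posterior correlations. If $\zeta>27$, there is no such approximation scheme unless NP = RP.

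## 1 Introduction

Hawkes processes (Hawkes, 1971) model events that trigger further events, and are commonly fitted by maximum likelihood. Recordings often contain false detections as well, called *ghost points* by Lund and Rudemo (2000). Bonnet, Cheysson, Martinez Herrera and Sangnier (2024) model them by an independent Poisson process and call the superposition a noisy Hawkes process.

These authors consider both the likelihood and the conditional probability that an event is genuine to be intractable, and therefore work with the spectral density. This loses information: in the univariate exponential model, one of the four parameters must then be known. The intractability is not proved, however, and it is natural to ask when it holds.

We obtain three answers.

1. In the exponential model of Bonnet et al., in any fixed dimension and at any noise level, the likelihood can be computed exactly in polynomial time (Section 3.1). A truncated computation runs in quasi-linear time (Section 3.2) and gives a consistent estimator of all four univariate parameters (Section 3.3).
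2. For arbitrary kernels and dimension, the likelihood can be approximated in polynomial time below an explicit noise level (Sections 4.1 and 4.2). For a univariate process with baseline $\mu$ and branching ratio $\alpha$, the condition on the noise intensity is $\lambda_0<\mu\,\mathrm e^{2-\alpha}$. Nothing is assumed about the data.
3. The same problem is NP-hard when $\lambda_0>27\mu\,\mathrm e^{-\alpha}$ (Section 4.3).

We first fix the notation (Section 1.1) and discuss earlier work (Section 1.2).

### 1.1 Mathematical setting

Let $H=(H_1,\dots,H_d)$ be a Hawkes process with no event before time $0$ and intensities
$$\lambda_i^H(t)=\mu_i+\sum_{j=1}^d\int_{[0,t)}h_{ij}(t-s)\,H_j(\mathrm ds),$$
where $\mu_i>0$ and the kernels $h_{ij}:[0,\infty)\to[0,\infty)$ are integrable. The model is *stable* if the matrix $(\|h_{ij}\|_1)$ has spectral radius less than one. Stability is assumed only where stated.

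Let $P_1,\dots,P_d$ be independent Poisson processes of intensity $\lambda_0>0$, independent of $H$. We observe $N=H+P$ on $[0,T]$, that is, times $0<t_1<\dots<t_n\le T$ with types $i_1,\dots,i_n$. The hidden label $x_k$ equals $1$ if event $k$ belongs to $H$, and $0$ if it is a ghost. Put
$$w_k=\exp\Big(-\sum_i\int_0^{T-t_k}h_{ii_k}(s)\,\mathrm ds\Big),\qquad z_k=\frac{\lambda_0}{w_k},\qquad b_k=\mu_{i_k},\qquad a_{kl}=h_{i_ki_l}(t_k-t_l).$$
Summing the usual likelihood of $(H,P)$ (Daley and Vere-Jones, 2003, Chapter 7) over the labels gives the likelihood of $N$:
$$L_T=\mathrm e^{-T\sum_i(\mu_i+\lambda_0)}\Big(\prod_kw_k\Big)Z,\tag{1}$$
$$Z=\sum_{x\in\{0,1\}^n}\prod_k\Big[z_k(1-x_k)+x_k\Big(b_k+\sum_{l<k}a_{kl}x_l\Big)\Big].\tag{2}$$
The posterior distribution $\pi$ of the labels is the summand of (2) divided by $Z$.

Algorithmic costs count arithmetic operations and evaluations of the above coefficients and of elementary functions. A *fully polynomial randomised approximation scheme* (FPRAS) for $L_T$ returns $\log L_T$ within $\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

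### 1.2 Related works

Besides Bonnet et al. (2024), the closest work is that of Staerman, Loison and Moreau (2024), who study a marked version of the model. They also regard marginalising over the labels as infeasible, even by Monte Carlo, and use a mean-field approximation. For other observation errors, Mei, Qin and Eisner (2019) use particle smoothing, and Deutsch and Ross (2020) use approximate Bayesian computation. We know of no earlier polynomial-time guarantee or hardness result for (2).

Without noise, exponential kernels give a linear-time recursion (Ozaki, 1979), recently parallelised by Raza and Smith (2026). Ours propagates a polynomial instead of a number. That idea appears in the computation of low-rank permanents (Barvinok, 1996) and in inference for latent count models (Winner and Sheldon, 2016).

Section 4 uses methods from approximate counting. Recursions for marginal probabilities go back to Weitz (2006) and Bayati et al. (2007). Their link with mixing is due to Anari, Liu and Oveis Gharan (2020), and degree weights were used for this purpose by Chen, Liu and Vigoda (2020). The thresholds in these works concern pairwise interactions or matchings. A factor of (2), by contrast, may involve all the labels with arbitrary coefficients, and it creates correlations of both signs. The recursion and the two estimates in Appendices C and D are the new ingredients. We pass from covariances to a spectral gap by a known localisation argument (Chen and Eldan, 2022; Chen et al., 2025). Hardness rests on a theorem of Sly and Sun (2012), also obtained by Galanis, Štefankovič and Vigoda (2016).

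## 2 Labelling systems and noise ratio

The proofs remove events one at a time, so we need sums of the form (2) with general coefficients.

**Definition 2.1 (Labelling system).** A *system* $\mathcal S$ consists of a finite set $V\subset\mathbb N$ and coefficients $z_k>0$, $b_k>0$ and $a_{kl}\ge0$, with $a_{kl}=0$ unless $l<k$. Its sum $Z(\mathcal S)$ and distribution $\pi$ are defined by (2). It is *$\zeta$-bounded* if $z_k\le\zeta b_k$ for all $k$.

**Definition 2.2 (Noise ratio).** The *noise ratio* of a noisy Hawkes process is
$$\max_{1\le j\le d}\ \frac{\lambda_0}{\mu_j\exp\big(-\sum_i\|h_{ij}\|_1\big)}.$$

In the cluster representation of Hawkes and Oakes (1974), the denominator is the rate of immigrants of type $j$ that have no child. These are the genuine events that behave exactly like ghosts.

If the noise ratio is at most $\zeta$, every data set gives a $\zeta$-bounded system. All factors of (2) other than the $k$-th are nondecreasing in $x_k$. Hence, in a $\zeta$-bounded system,
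$$\pi\big(x_k=0\mid (x_l)_{l\ne k}\big)\le\frac{\zeta}{1+\zeta}.\tag{3}$$

## 3 The exponential model

In this section the dimension $d$ is fixed and, as in Bonnet et al. (2024),
$$h_{ij}(t)=\alpha_{ij}\beta_i\mathrm e^{-\beta_it},\qquad \alpha_{ij}\ge0,\quad\beta_i>0.$$

### 3.1 Exact computation

Set $t_0=0$, $\Delta_k=\operatorname{diag}\big(\mathrm e^{-\beta_i(t_k-t_{k-1})}\big)_{i\le d}$ and $g_k=(\alpha_{ii_k}\beta_i)_{i\le d}$.

**Proposition 3.1 (Exact likelihood).** *Define polynomials in $X=(X_1,\dots,X_d)$ by $Q_n=1$ and*
$$Q_{k-1}(X)=z_kQ_k(Y)+(b_k+Y_{i_k})\,Q_k(Y+g_k),\qquad Y=\Delta_kX.\tag{4}$$
*Then $Z=Q_0(0)$. The likelihood and any posterior probability $\pi(x_k=1)$ can be computed exactly in $O(n^{d+2})$ operations.*

*Proof.* Consider
$$\sum_{x_{k+1},\dots,x_n}\ \prod_{j>k}\Big[z_j(1-x_j)+x_j\Big(b_j+\mathrm e^{-\beta_{i_j}(t_j-t_k)}X_{i_j}+\sum_{k<l<j}a_{jl}x_l\Big)\Big].\tag{5}$$
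This equals $1$ for $k=n$. Since $a_{jk}=\mathrm e^{-\beta_{i_j}(t_j-t_k)}(g_k)_{i_j}$, splitting the expression of index $k-1$ according to $x_k$ gives (4). Hence (5) equals $Q_k(X)$. In particular $Q_0(0)=Z$, and $Q_k$ has total degree at most $n-k$.

A polynomial of degree $m\ge1$ has $O(m^d)$ coefficients. Translating one variable by Horner's scheme costs $O(m)$ operations per coefficient. One step of (4) therefore costs $O(m^{d+1})$. Finally, $Z\,\pi(x_k=1)$ is obtained by the same computation with $z_k$ replaced by $0$. ∎

The recursion only adds and multiplies nonnegative numbers, so no cancellation occurs. Applied to the data before time $t$, it also gives the intensity of $N_i$ in the observed filtration, namely $\lambda_0+\mu_i+\sum_lh_{ii_l}(t-t_l)\pi(x_l=1)$.

**Remark 3.1.** For a stationary process, the unobserved past acts through $X_i=\lambda^H_i(0)-\mu_i$. By (5), it suffices to replace $Z$ in (1) by
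$$\mathbb E\Big[Q_0(X)\exp\Big(-\sum_iX_i(1-\mathrm e^{-\beta_iT})/\beta_i\Big)\Big].$$
This is a finite combination of derivatives of the Laplace transform of $X$, which is explicit for $d=1$ (Dassios and Zhao, 2011).

### 3.2 Computation in quasi-linear time

The degree of a monomial of $Q_k$ counts the events after $t_k$ whose parent occurs at or before $t_k$. This number is usually small. Let $Z_m$ be the output of (4) when all monomials of total degree greater than $m\ge1$ are deleted after each step. Let $L_{T,m}$ be given by (1) with $Z_m$ in place of $Z$, and define
$$\Lambda=\max_k\sum_{j>k}\min\Big(1,\ \frac1{b_j}\sum_{l\le k}a_{jl}\Big).$$

**Proposition 3.2 (Truncation error).** *Computing $L_{T,m}$ takes $O(nm^{d+1})$ operations. For every data set,*
$$1-\frac{n\Lambda^{m+1}}{(m+1)!}\ \le\ \frac{L_{T,m}}{L_T}\ \le\ 1.$$

**Corollary 3.3.** *Let the data come from any stable noisy Hawkes process, exponential or not. Let $\Theta$ be a compact set of parameters of the exponential model, and take $m=\lceil\log^2T\rceil$. Each evaluation of $L_{T,m}$ costs $O(n\log^{2d+2}T)$ operations and, with probability tending to one,*
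$$\inf_{\theta\in\Theta}\frac{L_{T,m}(\theta)}{L_T(\theta)}\ \ge\ 1-T^{2-\log T}.$$

*Proof.* Both statements are proved in Appendix A. ∎

### 3.3 Asymptotic results

Let $d=1$ and $\theta=(\mu,\alpha,\beta,\lambda_0)$. Bonnet et al. (2024, Propositions 3.3 and 3.4) show that the law of the process determines $\theta$, whereas infinitely many values of $\theta$ share each spectral density. The likelihood recovers the missing parameter.

**Proposition 3.4 (Consistency).** *Let $\Theta\subset(0,\infty)\times(0,1)\times(0,\infty)^2$ be compact and contain the true parameter $\theta^\star$. Let $\hat\theta_T$ maximise over $\Theta$ either $L_T$ or $L_{T,m}$, with $m=\lceil\log^2T\rceil$. Then $\hat\theta_T\to\theta^\star$ in probability as $T\to\infty$.*

*Proof.* See Appendix B. ∎

## 4 Beyond the exponential model

From now on, the kernels and the dimension are arbitrary and form part of the input. This covers power-law kernels and large networks, to which Section 3 does not usefully apply.

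### 4.1 Posterior correlations

A genuine event makes its possible children more likely to be genuine. It also makes their other possible parents less necessary. The total of these effects is controlled by the noise ratio alone.

**Proposition 4.1 (Threshold for posterior correlations).** *If the noise ratio is at most $\zeta<\mathrm e^2$, then for every data set and every event $k$,*
$$\sum_{l=1}^n\big|\operatorname{cov}_\pi(x_k,x_l)\big|\ \le\ \frac{\pi(x_k=1)}{2-\log\zeta}.\tag{6}$$
*For every $\zeta>\mathrm e^2$, the left-hand side is unbounded over data sets and stable models with noise ratio at most $\zeta$.*

*Proof.* See Appendix C. ∎

### 4.2 Tractability at low noise

One step of the *Gibbs sampler* chooses an event uniformly and redraws its label from $\pi$, given the other labels. This requires only the ratio of two terms of (2).

**Proposition 4.2 (Polynomial-time approximation).** *Fix $\zeta<\mathrm e^2$ and put $C_\zeta=9(1-\zeta\mathrm e^{-2})^{-1600}$. For all models with noise ratio at most $\zeta$ and all data sets:*

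1. *the Gibbs sampler has spectral gap at least $1/(C_\zeta n)$;*
2. *started from $(1,\dots,1)$, it is within $\varepsilon$ of $\pi$ in total variation after $C_\zeta n\,(n\log3+\log(1/\varepsilon))$ steps;*
3. *the likelihood admits an FPRAS.*

*Proof.* See Appendix D. ∎

The condition allows more ghosts than genuine events. For instance, the noisiest simulation in Section 5 of Bonnet et al. (2024) has $\mu=1$, $\alpha=1/2$ and $\lambda_0=4$. Two thirds of its events are ghosts, and its noise ratio is $4\sqrt{\mathrm e}\approx6.59$, below $\mathrm e^2\approx7.39$.

**Remark 4.1.** Inequality (6) and Proposition 4.2 are proved for all $\zeta$-bounded systems. They therefore extend to time-varying baselines, inhomogeneous or type-dependent noise, and marks, provided that $z_k\le\zeta b_k$ at the observed events.

### 4.3 Intractability at high noise

**Proposition 4.3 (Hardness).** *Unless NP = RP, the likelihood has no FPRAS in either of the following situations, where $\mu$, $\lambda_0$ and $\alpha\in(0,1)$ are fixed positive rationals.*

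1. *The dimension is one and $\lambda_0\mathrm e^\alpha/\mu>27$. The input consists of the data and a piecewise constant kernel of integral $\alpha$.*
2. *All baselines equal $\mu$ and $\lambda_0/\mu>27$. The input consists of the data, the dimension and the kernels of a stable exponential model.*

*Proof.* See Appendix E. ∎

Thus neither the restriction on the kernels nor the fixed dimension can simply be dropped from Proposition 3.1.

## 5 Discussion

The likelihood of a noisy Hawkes process is tractable in the low-dimensional exponential models for which the spectral method was developed. For general models, its complexity changes with the noise ratio.

We have not located this change exactly. The constant $\mathrm e^2$ is sharp for Proposition 4.1, but unbounded sums of correlations need not imply hardness, and the range $\mathrm e^2\le\zeta\le27$ remains open. The constant $C_\zeta$ has not been optimised and gives no practical run length. Proposition 4.3 concerns worst-case data, so typical data may be easier. Asymptotic normality of $\hat\theta_T$ and a numerical comparison with the spectral estimator are not addressed here.

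## A Proofs of Proposition 3.2 and Corollary 3.3

### Proof of Proposition 3.2

The cost follows from the proof of Proposition 3.1.

A *genealogy* declares each event $j$ to be a ghost, an immigrant, or the child of a non-ghost $l<j$. These choices have weights $z_j$, $b_j$ and $a_{jl}$, and the weight of a genealogy is the product over $j$. Expanding (2) shows that $Z$ is the total weight of all genealogies. Let $C_k$ be the number of events $j>k$ with a parent $l\le k$.

Expanding (5) likewise expresses $Q_k$ as a sum over genealogies of $\{k+1,\dots,n\}$ in which an event $j$ may also be *pending*, with weight $\mathrm e^{-\beta_{i_j}(t_j-t_k)}X_{i_j}$. The degree of a term is its number of pending events.

In the first term of (4), event $k$ is a ghost and all pending events stay pending. In the second, $k$ is an immigrant or pending, and each pending event either stays pending or takes $k$ as its parent. Setting $X=0$ at the end discards the terms in which an event is still pending. Each genealogy arises exactly once in this way, and it has $C_k$ pending events at stage $k$. Therefore $Z_m$ is the total weight of the genealogies with $\max_kC_k\le m$.

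Draw a genealogy with probability proportional to its weight. Given the labels, the non-ghosts make their choices independently. Event $j>k$ has a parent in $\{1,\dots,k\}$ with probability
$$x_j\,\frac{\sum_{l\le k}a_{jl}x_l}{b_j+\sum_{l<j}a_{jl}x_l}\le\min\Big(1,\frac1{b_j}\sum_{l\le k}a_{jl}\Big).$$
A union bound over sets of $m+1$ events gives $\mathbb P(C_k>m)\le\Lambda^{m+1}/(m+1)!$. Summing over $k$ concludes the proof. ∎

**Lemma A.1.** *In a stable model, there is $\tau>0$ such that $\sup_J\mathbb E\,\mathrm e^{\tau N(J)}<\infty$. Here $J$ ranges over intervals of length one, and $N(J)$ counts events of all types.*

*Proof.* Let $\mathcal C_j$ be the cluster of an immigrant of type $j$ at time $0$, and let $S_j$ be its size. Stability gives $\mathbb E\,\mathrm e^{\tau S_j}<\infty$ for some $\tau>0$ (Hansen et al., 2015, Lemma 1). By convexity, $\mathrm e^{\tau c}-1\le(c/S_j)(\mathrm e^{\tau S_j}-1)$ for $0\le c\le S_j$. Also $\int_{\mathbb R}\mathcal C_j(J-t)\,\mathrm dt=S_j$. Hence
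$$\log\mathbb E\,\mathrm e^{\tau H(J)}\le\sum_j\mu_j\int_{\mathbb R}\mathbb E\big[\mathrm e^{\tau\mathcal C_j(J-t)}-1\big]\mathrm dt\le\sum_j\mu_j\,\mathbb E\big[\mathrm e^{\tau S_j}-1\big].$$
The noise adds $d\lambda_0(\mathrm e^\tau-1)$. ∎

### Proof of Corollary 3.3

By Lemma A.1 and a union bound, there is a constant $K$ such that, with probability tending to one, every interval of length one in $[0,T]$ contains at most $W=K\log T$ events. We work on this event, with $T$ large, so that $n\le T^2$.

There are constants $c,C>0$, depending only on $\Theta$, such that $a_{jl}/b_j\le C\mathrm e^{-c(t_j-t_l)}$. Grouping the events by unit intervals gives $\sum_{l\le k}a_{jl}/b_j\le C'W\mathrm e^{-c(t_j-t_k)}$, and then
$$\Lambda\le W\sum_{r\ge0}\min(1,C'W\mathrm e^{-cr})=O(\log T\log\log T),$$
uniformly on $\Theta$. Thus $\mathrm e^2\Lambda\le m$ for large $T$. The error in Proposition 3.2 is then at most
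$$n\big(\mathrm e\Lambda/(m+1)\big)^{m+1}\le n\mathrm e^{-m}\le T^{2-\log T}.\qquad∎$$

## B Proof of Proposition 3.4

We use exponentially powerful tests, in the manner of Schwartz (1965). By Corollary 3.3, both estimators satisfy $L_T(\hat\theta_T)\ge L_T(\theta^\star)/2$ with probability tending to one.

**Regularity.** For fixed labels, the log-likelihood is
$$-T(\mu+\lambda_0)+\sum_k(1-x_k)\log\lambda_0+\sum_kx_k\Big[\log\Big(\mu+\sum_{l<k}x_l\alpha\beta\mathrm e^{-\beta(t_k-t_l)}\Big)-\alpha\big(1-\mathrm e^{-\beta(T-t_k)}\big)\Big].$$
On a compact box of admissible parameters containing $\Theta$, its gradient has norm at most
$$M_T=C\Big(T+n+\sum_{l<k}\mathrm e^{-c(t_k-t_l)}\Big),$$
with constants $c,C>0$ independent of the labels. Hence $\log L_T$ is also $M_T$-Lipschitz. Counts in unit intervals have bounded second moments by Lemma A.1, so $\mathbb E_{\theta^\star}M_T=O(T)$.

**Tests.** Let $v_\theta(s)$ be the probability that the stationary noisy process has no event in $(0,s]$. Bonnet et al. (2024, Appendix C) prove that the function $v_\theta$ determines $\theta$. Fix $s>0$, and let $U_T$ be the Lebesgue measure of
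$$\{t\in[0,T-s]:N((t,t+s])=0\}.$$
The stationary process is obtained by adding the clusters rooted before $0$. Their expected number of points in $(t,t+s]$ tends to $0$ as $t\to\infty$. Therefore $\mathbb E_\theta U_T/T\to v_\theta(s)$.

Group the ghosts and the clusters into independent blocks, according to the interval $[r,r+1)$ containing the ghost or the root. The total sizes $S_r$ of these blocks are identically distributed and have an exponential moment. Adding one point changes $U_T$ by at most $s$. When the blocks are revealed in order, the increments $D_r$ of the Doob martingale of $U_T$ thus satisfy $|D_r|\le s(S_r+\mathbb ES_r)$.

Since $\mathrm e^y\le1+y+y^2\mathrm e^{|y|}$, the conditional expectation of $\mathrm e^{\tau D_r}$ is at most $\mathrm e^{C\tau^2}$ for small $|\tau|$. By Chernoff's bound, $\mathbb P_\theta(|U_T/T-v_\theta(s)|>\eta)$ decays exponentially in $T$, for every $\theta$ and every $\eta>0$.

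For $\theta\ne\theta^\star$, choose $s$ with $v_\theta(s)\ne v_{\theta^\star}(s)$. We obtain $c_\theta>0$ and events $A_T$ such that $\mathbb P_{\theta^\star}(A_T)\to1$ and $\mathbb P_\theta(A_T)\le\mathrm e^{-2c_\theta T}$ for large $T$. A change of measure gives
$$\mathbb P_{\theta^\star}\big(L_T(\theta)\ge\mathrm e^{-c_\theta T}L_T(\theta^\star)\big)\le\mathbb P_{\theta^\star}(A_T^c)+\mathrm e^{c_\theta T}\mathbb P_\theta(A_T)\longrightarrow0.$$

**Conclusion.** Fix $\eta,K>0$. Cover the compact set $\{\theta\in\Theta:\|\theta-\theta^\star\|\ge\eta\}$ by finitely many balls, with centres $\theta$ in this set and radii $c_\theta/(2K)$. Outside $\{M_T>KT\}$ and an event of vanishing probability, $L_T\le\mathrm e^{-c_\theta T/2}L_T(\theta^\star)$ on each ball. Hence
$$\limsup_T\mathbb P_{\theta^\star}(\|\hat\theta_T-\theta^\star\|\ge\eta)\le\limsup_T\mathbb P_{\theta^\star}(M_T>KT)=O(1/K).$$
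Let $K\to\infty$. ∎

## C Proof of Proposition 4.1

### Removing one event

For a system $\mathcal S$, write
$$p_k(\mathcal S)=\pi(x_k=1),\qquad q_k(\mathcal S)=1-p_k(\mathcal S),\qquad s_k(\mathcal S)=\partial_{b_k}\log Z(\mathcal S).$$
Let $\mathcal S$ be $\zeta$-bounded and fix $k\in V$. Let $\mathcal S^0$ be the system obtained by deleting $k$. Starting from $\mathcal S^0$, replace $b_j$ by $b_j+a_{jk}$ for each $j\ne k$, in increasing order. Call $\mathcal S_j$ the system just before $b_j$ is replaced, and $\mathcal S^1$ the final system. All these systems are $\zeta$-bounded and have one event fewer. The empty system has $Z=1$.

The $k$-th factor of (2) is affine in the other labels. Splitting according to $x_k$ therefore gives
$$Z(\mathcal S)=z_kZ(\mathcal S^0)+I\,Z(\mathcal S^1),\qquad I=b_k+\sum_la_{kl}\,p_l(\mathcal S^1).$$
Since $Z$ is affine in each $b_j$,
$$y:=\log\frac{Z(\mathcal S^1)}{Z(\mathcal S^0)}=\sum_{j\ne k}\log\big(1+a_{jk}s_j(\mathcal S_j)\big)\ge0.$$
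With $R=z_k\mathrm e^{-y}/I$, we obtain
$$p_k(\mathcal S)=\frac1{1+R},\qquad s_k(\mathcal S)=\frac{Z(\mathcal S^1)}{Z(\mathcal S)}=\frac1{z_k\mathrm e^{-y}+I}.\tag{7}$$
Put
$$u=\frac{b_k}I\in(0,1],\qquad \sigma=\sum_{j\ne k}\frac{a_{jk}s_j(\mathcal S_j)}{1+a_{jk}s_j(\mathcal S_j)}\le y.$$
Then $R\le\zeta u\,\mathrm e^{-y}$. The maximum of $y\mapsto(y-c)\mathrm e^{-y}$ is $\mathrm e^{-1-c}$, so
$$R(\sigma-c)\le\zeta u\,\mathrm e^{-1-c}\qquad\text{for all }c\in\mathbb R.\tag{8}$$

For positive weights $\rho=(\rho_l)$ and a smooth function $F$ of $z$, define
$$\|F\|_\rho=\sum_l\rho_l\,\Big|\frac{\partial F}{\partial\log z_l}\Big|,$$
with the derivatives evaluated at the given $z$.

**Lemma C.1.** *Let $A,B\ge0$. Suppose that $\|\log s_j(\mathcal S_j)\|_\rho\le A$ and $\|\log p_j(\mathcal S^1)\|_\rho\le B$ for all $j\ne k$. Then*
$$\|\log R\|_\rho\le\rho_k+\sigma A+(1-u)B,\qquad \|\log p_k(\mathcal S)\|_\rho=\frac R{1+R}\|\log R\|_\rho,$$
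$$\|\log s_k(\mathcal S)\|_\rho\le\frac{R(\rho_k+\sigma A)+(1-u)B}{1+R}.$$

*Proof.* The chain rule gives $\|y\|_\rho\le\sigma A$ and $\|\log I\|_\rho\le(1-u)B$. It remains to differentiate $\log R=\log z_k-y-\log I$ and the two identities (7). ∎

### The bound below $\mathrm e^2$

Take $\rho\equiv1$ and $A=B=1/(2-\log\zeta)$, so that $\zeta\mathrm e^{1/A}=\mathrm e^2$. We prove by induction on $|V|$ that $\|\log s_k\|_\rho\le A$ and $\|\log p_k\|_\rho\le A$ for every event of every $\zeta$-bounded system. There is nothing to prove for the empty system.

By Lemma C.1, the two bounds follow respectively from
$$R(\sigma-1+1/A)\le u\qquad\text{and}\qquad R(\sigma-u+1/A)\le1.$$
The first is (8) with $c=1-1/A$. For the second, (8) with $c=u-1/A$ gives the bound $u\mathrm e^{1-u}\le1$. This completes the induction. Since
$$\frac{\partial\log p_k}{\partial\log z_l}=-\frac{\operatorname{cov}_\pi(x_k,x_l)}{p_k},$$
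inequality (6) follows.

### Unboundedness above $\mathrm e^2$

We first check that any system can be approximated by one coming from a noisy Hawkes process.

**Lemma C.2.** *Let $\mathcal S$ be a system on $\{1,\dots,n\}$ with all $b_k=1$, and let $\lambda_0,\beta>0$. Consider the exponential model and the data given by*
$$d=n,\quad\mu_k=\lambda_0/z_k,\quad\beta_k=\beta,\quad\alpha_{kl}=\mu_ka_{kl}/\beta,\qquad t_k=k/\beta^2,\quad i_k=k,\quad T=t_n.$$
*Put $\kappa=n+\sum_{k,l}\mu_ka_{kl}$. This model is stable, and its noise ratio is at most $\mathrm e^{\kappa/\beta}\max_kz_k$. After the $k$-th factor of (2) is divided by $\mu_k$ for each $k$, every coefficient is within a factor $\mathrm e^{\pm\kappa/\beta}$ of the corresponding coefficient of $\mathcal S$.*

*Proof.* The matrix $(\alpha_{kl})$ is strictly triangular, with column sums at most $\kappa/\beta$. The normalised coefficients are $z_k/w_k$, $1$ and $a_{kl}\mathrm e^{-(k-l)/\beta}$, and $\mathrm e^{-\kappa/\beta}\le w_k\le1$. ∎

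Let $\zeta>\mathrm e^2$. For an integer $K\ge9$, put
$$z^*=\Big(\frac{K+4}{K+2}\Big)^{K+7},\qquad\gamma=\frac{K(K+7)}{(K+2)(K+4)}>1.$$
Since $z^*\to\mathrm e^2$ as $K\to\infty$, we may fix $K$ with $z^*<\zeta$.

We define rooted systems $\mathcal T_r$ in which all $b_k=1$. The system $\mathcal T_0$ is a single event, called a leaf, with $z=1$. The system $\mathcal T_{r+1}$ has a root with $z=z^*$ and $K+7$ *connectors* with $z=1$. Each connector $j$ has its own $K$ copies of $\mathcal T_r$. We set $a_{jl}=2$ when $l$ is the new root or the root of one of these $K$ copies. All other new interaction coefficients vanish. Connectors, at all levels, are numbered after the other events.

Multiply $z$ at every leaf by $\mathrm e^\tau$. Let $R_r$ be the odds that the root of $\mathcal T_r$ is a ghost, and put $p^{(r)}=1/(1+R_r)$. Summing out a connector gives the factor $2(1+\sum_lx_l)$, where $l$ runs over its $K+1$ possible parents. Hence
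$$R_0=\mathrm e^\tau,\qquad R_{r+1}=z^*\Big(\frac{1+Kp^{(r)}}{2+Kp^{(r)}}\Big)^{K+7}.$$
At $\tau=0$, all $R_r$ equal $1$ and $\mathrm d\log R_{r+1}/\mathrm d\log R_r=-\gamma$. Therefore, in $\mathcal T_r$,
$$\Big|\sum_{l\text{ leaf}}\operatorname{cov}_\pi(x_{\rm root},x_l)\Big|=\Big|\frac{\mathrm dp^{(r)}}{\mathrm d\tau}\Big|_{\tau=0}=\frac{\gamma^r}4\longrightarrow\infty.$$
Covariances are continuous in the coefficients. For each $r$, Lemma C.2 with $\beta$ large thus gives a stable model of noise ratio at most $\zeta$, and data for which the sum in (6) is at least $\gamma^r/8$. ∎

## D Proof of Proposition 4.2

Inequality (6) is not enough for mixing, because the ghost probabilities $q_k$ may be arbitrarily small. We need a bound on the covariance matrix relative to them.

**Lemma D.1.** *Let $\zeta<\mathrm e^2$ and $\delta=1-\zeta\mathrm e^{-2}$. In every $\zeta$-bounded system,*
$$\operatorname{cov}_\pi(x)\preceq(1+216\,\zeta/\delta)\operatorname{diag}(q_k).$$

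*Proof.* We keep the notation of Appendix C and use $1+\zeta\le9$. Set
$$D_j=b_j+\sum_la_{jl},\qquad\rho_l(\mathcal S)=1+\sum_j\frac{a_{jl}}{D_j},\qquad\bar q=\frac\zeta{1+\zeta},$$
and write $\rho=\rho(\mathcal S)$.

*Step 1: comparing $\sigma$ and $\rho_k$.* Let $D'_j=D_j-a_{jk}$. Apply (7) to event $j$ of $\mathcal S_j$. By (3), the corresponding quantity $I$ lies in $[D'_j/9,D'_j]$. Moreover $z_j\le\zeta D'_j$. Thus $D'_j/9\le1/s_j(\mathcal S_j)\le9D'_j$, and the $j$-th term of $\sigma$ lies between $a_{jk}/(9D_j)$ and $9a_{jk}/D_j$. Hence
$$\rho_k\le1+9\sigma,\qquad\sigma\le9(\rho_k-1).\tag{9}$$

*Step 2: changing the weights.* Let $\mathcal S'$ be $\mathcal S^1$ or one of the $\mathcal S_j$. Passing to $\mathcal S'$ increases no $D_j$, so $\rho_l\le\rho_l(\mathcal S')+a_{kl}/D_k$ for $l\ne k$. Note that $\sum_la_{kl}/D_k\le1$.

Let $F$ be $\log p_j(\mathcal S')$ or $\log s_j(\mathcal S')$; it does not depend on $z_k$. In the first case, $\partial F/\partial\log z_l=\pi(x_l=0\mid x_j=1)-\pi(x_l=0)$, computed in $\mathcal S'$. In the second case, (7) shows that this derivative is the difference of the ghost probabilities of $l$ in two $\zeta$-bounded systems, the first being read as $0$ if $l=j$. By (3), it has modulus at most $\bar q$ in both cases. Therefore
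$$\|F\|_\rho\le\|F\|_{\rho(\mathcal S')}+\bar q.\tag{10}$$

*Step 3: induction.* Put $B=19\zeta/\delta$ and $A=B+5\zeta$. We claim that, in every $\zeta$-bounded system,
$$\|\log s_k(\mathcal S)\|_{\rho(\mathcal S)}\le A-\bar q,\qquad\|\log p_k(\mathcal S)\|_{\rho(\mathcal S)}\le B-\bar q.$$
Assume this for smaller systems. By (10), Lemma C.1 applies with $A$ and $B$. Writing $E=R\rho_k+(1+R)\bar q$ and rearranging, it suffices to prove
$$E\le A\big(u-R(\sigma-1)\big)+(1-u)(A-B),\tag{11}$$
$$E+R\sigma(A-B)\le B\big(1-R(\sigma-u)\big).\tag{12}$$

By (9), by (8) with $c=-1/9$, and since $R\le\zeta$,
$$E\le9\zeta\mathrm e^{-8/9}+\zeta\le5\zeta.$$
By (8) with $c=1$, the right-hand side of (11) is at least $A\delta u+5\zeta(1-u)\ge5\zeta$. This proves (11).

By (8) with $c=0$, we have $R\sigma\le\zeta/\mathrm e\le\mathrm e$. The left-hand side of (12) is thus at most $5\zeta(1+\mathrm e)\le19\zeta$. By (8) with $c=u$, we have $R(\sigma-u)\le\zeta u\mathrm e^{-1-u}\le1-\delta$. The right-hand side of (12) is thus at least $B\delta=19\zeta$. The claim follows.

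*Step 4: conclusion.* Since $q_k=R/(1+R)$, Lemma C.1 and (9) give
$$\sum_l\frac{|\operatorname{cov}_\pi(x_k,x_l)|}{q_k}\rho_l=\|\log q_k\|_\rho\le\|\log R\|_\rho\le\rho_k+9A(\rho_k-1)+B\le(1+9A)\rho_k.$$
This holds for every $k$, so the spectral radius of $\operatorname{diag}(q)^{-1}\operatorname{cov}_\pi(x)$ is at most $1+9A\le1+216\zeta/\delta$. That matrix is similar to the symmetric matrix $\operatorname{diag}(q)^{-1/2}\operatorname{cov}_\pi(x)\operatorname{diag}(q)^{-1/2}$, which proves the lemma. ∎

The next lemma is known (Chen and Eldan, 2022; Chen et al., 2025, Theorem 1.16 and Lemma 1.18). We recall the short proof.

**Lemma D.2.** *Let $\nu$ be a positive distribution on the subsets of a finite set, and put $\xi_l(G)=\mathbf 1_{l\in G}$. For $0\le t<1$, let $\nu_{t,S}(G)\propto(1-t)^{|G|}\nu(G)\mathbf 1_{G\supset S}$. Suppose that, under every $\nu_{t,S}$, the covariance matrix of $(\xi_l)_{l\notin S}$ is at most $C(t)$ times the diagonal matrix of their means, where $C\ge1$ is continuous. Then, for every $f$,*
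$$\operatorname{var}_\nu f\le K\,\mathbb E_\nu\sum_{l\in G}\big(f(G)-f(G\setminus\{l\})\big)^2,\qquad K=\exp\int_0^1\frac{C(t)-1}{1-t}\,\mathrm dt.$$

*Proof.* Draw $G\sim\nu$ and reveal each of its elements at an independent uniform time in $[0,1]$. Let $G_t$ be the set revealed by time $t$. Given the past, $G$ has law $\nu_{t,G_t}$; write $q_l$ for the mean of $\xi_l$ under this law.

An element $l\notin G_t$ is revealed at rate $q_l/(1-t)$. The martingale $\mathbb E[f(G)\mid G_t]$ then jumps by $\phi_l=\operatorname{cov}(f,\xi_l\mid G_t)/q_l$. Hence $v(t)=\mathbb E\operatorname{var}(f\mid G_t)$ satisfies
$$-v'(t)=\frac1{1-t}\,\mathbb E\sum_{l\notin G_t}q_l\phi_l^2\le\frac{C(t)}{1-t}\,v(t).$$
The inequality follows from the hypothesis and Cauchy–Schwarz, applied to $\sum_lq_l\phi_l^2=\operatorname{cov}(f,\sum_l\phi_l\xi_l\mid G_t)$. Integrating gives $v(0)\le Kv(t)/(1-t)$. Finally,
$$v(t)\le\mathbb E\big(f(G)-f(G_t)\big)^2=(1-t)\,\mathbb E\sum_{l\in G}\big(f(G)-f(G\setminus\{l\})\big)^2+O\big((1-t)^2\big).$$
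Let $t\to1$. ∎

### Proof of Proposition 4.2

**Spectral gap.** Let $\nu$ be the law of the set of ghosts. Under $\nu_{t,S}$, the labels outside $S$ follow the system obtained by deleting $S$ and multiplying $z$ by $1-t$. This system is $(1-t)\zeta$-bounded. By Lemma D.1, Lemma D.2 applies with
$$\log K=\int_0^1\frac{216\,\zeta}{1-(1-t)\zeta\mathrm e^{-2}}\,\mathrm dt=216\,\mathrm e^2\log\frac1\delta\le1600\log\frac1\delta.$$
By (3), the Gibbs sampler moves from $G$ to $G\setminus\{l\}$ with probability at least $1/(9n)$, for each $l\in G$. Its Dirichlet form is therefore at least $\operatorname{var}_\nu f/(9nK)$. This proves the first statement.

**Mixing.** The sampler is an average of orthogonal projections in $L^2(\pi)$, so its eigenvalues are nonnegative. By (3), $\pi(1,\dots,1)\ge9^{-n}$. After $r$ steps from $(1,\dots,1)$, the total variation distance is thus at most $3^n\exp(-r/(C_\zeta n))$. This proves the second statement.

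**Approximation.** Following Jerrum, Valiant and Vazirani (1986), write
$$Z=\frac{\prod_kD_k}{\pi(1,\dots,1)}=\prod_{k=1}^n\frac{D_k}{\pi(x_k=1\mid x_1=\dots=x_{k-1}=1)}.$$
Conditioning on $x_1=\dots=x_{k-1}=1$ makes the first $k-1$ factors of (2) constant and increases the remaining baselines. It thus gives another $\zeta$-bounded system. Each denominator is at least $1/9$, by (3).

Let $\varepsilon\le1$. Estimate each denominator by averaging $O(n^2\varepsilon^{-2}\log(2n))$ independent runs of the corresponding sampler, each within $\varepsilon/(40n)$ of equilibrium. By Hoeffding's inequality, with probability at least $3/4$, all $n$ estimates have absolute error at most $\varepsilon/(20n)$. Each logarithm then has error at most $\varepsilon/n$. Equation (1) gives $\log L_T$ within $\pm\varepsilon$. ∎

## E Proof of Proposition 4.3

For a graph $\Gamma$, let $Z_\Gamma(\lambda)=\sum_G\lambda^{|G|}$, where $G$ ranges over the independent sets. By Sly and Sun (2012, Theorem 1), if $D\ge3$ and $\lambda>(D-1)^{D-1}/(D-2)^D$, then $Z_\Gamma(\lambda)$ has no FPRAS on $D$-regular graphs unless NP = RP. For $D=4$, the threshold is $27/16$.

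Put $\zeta=\lambda_0\mathrm e^\alpha/\mu$ in Situation 1 and $\zeta=\lambda_0/\mu$ in Situation 2. In both cases $\zeta/16>27/16$.

### From a graph to a system

Let $\Gamma$ be $4$-regular, with $r$ vertices and $2r$ edges. Take $n=3r$ events: first one per vertex, then one per edge. Set all $b_k=1$ and all $z_k=\zeta$. Set $a_{jl}=M$ if the vertex $l$ is an endpoint of the edge $j$, and $a_{jl}=0$ otherwise. Call this system $\mathcal S$.

Summing over the labels of the edges gives
$$\frac{Z(\mathcal S)}{(2M)^{2r}}=\Phi\Big(\frac{1+\zeta}{2M}\Big),\qquad\Phi(\eta)=\sum_{x\in\{0,1\}^r}\zeta^{\sum_l(1-x_l)}\prod_{\{l,l'\}\text{ edge}}\Big(\eta+\frac{x_l+x_{l'}}2\Big).$$
At $\eta=0$, a term vanishes unless the ghosts form an independent set. In that case each ghost contributes $\zeta$ and four factors $1/2$. Thus $\Phi(0)=Z_\Gamma(\zeta/16)$.

For $\eta>0$, let $\Phi_j(\eta)$ be the same sum without the factor of edge $j$, so that $\Phi'=\sum_j\Phi_j$. Under the distribution defined by the terms of $\Phi_j$, each label has mean at least $1/(1+\zeta)$, by the argument for (3). Hence $\Phi/\Phi_j\ge1/(1+\zeta)$, and $0\le\Phi'/\Phi\le2r(1+\zeta)$. It follows that
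$$0\le\log\frac{Z(\mathcal S)}{(2M)^{2r}}-\log Z_\Gamma(\zeta/16)\le\frac{r(1+\zeta)^2}M.\tag{13}$$
Choose an integer $M=O(r/\varepsilon)$ such that this error is at most $\varepsilon/3$ and $\mu M\ge1$.

### Situation 1

Put $t_k=k+2nk^2$ and $T=2t_n$. The integers $t_k-t_l$, for $l<k$, are distinct: reduction modulo $2n$ determines $k-l$, and the value then determines $k+l$.

For each of the $4r$ incident pairs $(j,l)$, let $h=\mu M$ on the interval of length $\alpha/(4r\mu M)<1$ centred at $t_j-t_l$. Let $h=0$ elsewhere. Then $\|h\|_1=\alpha$, all $w_k$ equal $\mathrm e^{-\alpha}$, and $h(t_k-t_l)=\mu a_{kl}$ for all $l<k$. The sum (2) for these data is exactly $\mu^nZ(\mathcal S)$.

### Situation 2

Apply Lemma C.2 to $\mathcal S$ with $\beta=\lceil3n\kappa/\varepsilon\rceil$. All baselines equal $\lambda_0/\zeta=\mu$. The sum (2) for the resulting data is within a factor $\mathrm e^{\pm\varepsilon/3}$ of $\mu^nZ(\mathcal S)$.

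In both situations the input is rational and of polynomial size, and the logarithm of the prefactor in (1) can be computed to any accuracy in polynomial time. By (13), an FPRAS for $L_T$ would give an FPRAS for $Z_\Gamma(\zeta/16)$ on $4$-regular graphs. This implies NP = RP. ∎
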